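# Laplace–Beltrami Eigenfunctions at a Fixed Bandwidth: A Chord Geometry Approach

Claude

*Autonomous unpublished manuscript*

**Abstract.** The kernel-spectral embedding of Ding and Ma uses a bandwidth that does not shrink, so it estimates eigenfunctions of an integral operator. We ask when these are also Laplace–Beltrami eigenfunctions, and when they do not depend on the bandwidth. On a closed manifold, the first property holds for all kernels and bandwidths if and only if sampling is uniform, every chord meets the manifold at equal angles at its two ends, and the principal components can be chosen to be Laplace–Beltrami eigenfunctions. One Matérn bandwidth, or two Gaussian bandwidths, already force these conditions. A single bandwidth-independent eigenfunction forces uniform sampling and an algebraic manifold. Among hypersurfaces of dimension at least two, only the uniformly sampled sphere has the same eigenfunctions at two Gaussian bandwidths. In higher codimension, both properties hold for the rotations of an arbitrary rigid body, and for a manifold that is not even locally homogeneous.

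## 1. Introduction

Spectral methods for nonlinear dimension reduction differ in how they treat the bandwidth. Laplacian eigenmaps [3] and diffusion maps [7] let it tend to zero and estimate the eigenfunctions of a differential operator. Ding and Ma [8] keep it comparable to the size of the point cloud, which gives stability under high-dimensional noise. Specifically, suppose we observe

$$\mathbf y_i=\theta^{1/2}\mathbf O\xi_i+\mathbf z_i\in\mathbb R^p,\qquad 1\le i\le n. \tag{1}$$

Here the $\xi_i$ are i.i.d. from a law $\mathsf P$ on a manifold $\mathcal M\subset\mathbb R^r$, the matrix $\mathbf O\in\mathbb R^{p\times r}$ has orthonormal columns, and $\mathbf z_i$ is noise. Their embedding estimates the eigenfunctions of

$$\mathcal K_{f,h}\,g(x)=\int f\Big(\frac{\|x-y\|}{h^{1/2}}\Big)g(y)\,\mathsf P(dy), \tag{2}$$

where $h$ is a percentile of the squared pairwise distances.

Ding and Ma distinguish their method from the graph-based ones by this limit, and they leave the relation between the two families of eigenfunctions open [8, Section C.1]. They also report that their numerical results change little with the percentile. This suggests two questions:

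*For which $(\mathcal M,\mathsf P)$ are the eigenfunctions of (2) exactly Laplace–Beltrami eigenfunctions? For which are they exactly independent of the bandwidth?*

Both properties hold on a uniformly sampled sphere by symmetry. We show that in general they are governed by the chords of $\mathcal M$, and that they can hold without a transitive group of symmetries.

### 1.1 Related Works

As $h\to0$, the Gaussian operator has an expansion whose first correction involves the Laplace–Beltrami operator [7]. See [15] for all orders and [22] for recent spectral perturbation bounds. As $h\to\infty$, the eigenvectors of smooth kernel matrices tend to orthogonal polynomials [2].

At a fixed bandwidth, the exact results we know of are sufficient conditions or explicit examples. The main one is Selberg's observation that invariant operators commute when isometries can exchange pairs of points [20]. For Gaussian data the eigenfunctions are Hermite functions that vary with $h$ [21]. We know of no earlier converse.

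Several of our conditions have appeared in geometry. The equal-angle property of chords was studied for hypersurfaces by Boas [4] and for curves by Chen, Kim and Kim [6]. The study of submanifolds whose coordinates are eigenfunctions goes back to Takahashi [23]. Constants are eigenfunctions of all operators (2) exactly when $\mathsf P$ is uniformly distributed in the sense of Kirchheim and Preiss [11], and such curves are classified in [14]. Commutation of averages over *geodesic* spheres is studied in [12].

### 1.2 Overview of Main Results

- Theorem 1 characterizes agreement with the Laplace–Beltrami operator by two geometric conditions. It covers every dimension, every codimension and every diffusion map normalization.
- Theorems 2 and 3 treat independence of the bandwidth, for one eigenfunction and for all of them. In the latter case the eigenfunctions are also independent of the kernel, and are Laplace–Beltrami eigenfunctions.
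- Theorem 4 classifies curves and hypersurfaces. Theorem 5 gives examples beyond Selberg's condition, and shows that the two questions have different answers.
- Theorem 6 transfers the conclusions to the noisy model (1).

One case is not settled. For some manifolds of higher codimension we cannot exclude agreement at one exceptional bandwidth of a Gaussian or rational quadratic kernel. We prove that there cannot be two.

### 1.3 Organization and Notation

Section 2 gives the setting and Section 3 the results. Sections A and B contain the proofs, and Section C lists open points.

We write $\Delta=\operatorname{div}\nabla$ for the Laplace–Beltrami operator and $dV$ for the volume measure. The orthogonal projection onto $T_x\mathcal M$ is $\Pi_x$. The mean curvature vector is $H_x=\Delta x$, and it is normal to $\mathcal M$. We write $a_n\prec b_n$ if, for all $\epsilon,D>0$, we have $\mathbb P(a_n>n^\epsilon b_n)\le n^{-D}$ for large $n$.

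## 2. Kernel-Spectral Embedding and Its Population Limit

### 2.1 Manifold Model and Embedding Algorithm

**Assumption 1.** $\mathcal M\subset\mathbb R^r$ is a smooth, compact, connected submanifold without boundary, of dimension $m\ge1$. The law is $\mathsf P=\rho\,dV$ with $\rho$ smooth and positive. Without loss of generality, $\mathcal M$ lies in no affine hyperplane and $\int x\,dV=0$.

Fix $\omega\in(0,1)$. The algorithm of [8] takes $h_n$ to be the $\omega$-quantile of $\{\|\mathbf y_i-\mathbf y_j\|^2\}_{i<j}$ and forms

$$\mathbf K_n=\Big(f\big(\|\mathbf y_i-\mathbf y_j\|/h_n^{1/2}\big)\Big)_{i,j}.$$

It returns the leading unit eigenvectors $\mathbf u_1,\mathbf u_2,\dots$ of $n^{-1}\mathbf K_n$, weighted by their eigenvalues. The population bandwidth $h_\omega$ is the $\omega$-quantile of $\|\xi_1-\xi_2\|^2$.

We use three kernel families from [8], with $c,\alpha,\zeta>0$:

- Gaussian: $f(x)=e^{-x^2}$.
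- Rational quadratic: $f(x)=(1+cx^2)^{-\alpha}$.
- Matérn: $f(x)\propto(cx)^\zeta\mathsf K_\zeta(cx)$, where $\mathsf K_\zeta$ is the modified Bessel function. The Laplacian kernel is the case $\zeta=1/2$.

For the Gaussian kernel we write $\mathcal G_h$ for (2). This operator is compact, positive and injective on $L^2(\mathsf P)$, so its eigenfunctions are smooth.

### 2.2 Comparison with Graph-Based Methods

Diffusion maps with normalization exponent $\beta$ converge to $\Delta+2(1-\beta)\nabla\log\rho\cdot\nabla$ [7]. The following definition covers all these limits.

**Definition 1.** The operator $\mathcal K_{f,h}$ is *Laplace-compatible* if, for some smooth vector field $X$ on $\mathcal M$, the space $L^2(\mathsf P)$ has an orthonormal basis of smooth common eigenfunctions of $\mathcal K_{f,h}$ and $\Delta+X$.

## 3. Theoretical Properties: Characterizations and Examples

Assumption 1 is in force in Theorems 1–4 and 6.

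### 3.1 Agreement with the Laplace–Beltrami Operator

Consider the conditions

$$\|\Pi_x(x-y)\|=\|\Pi_y(x-y)\|\quad\text{for all }x,y\in\mathcal M, \tag{C1}$$

$$\Delta x=-Cx\ \text{ on }\mathcal M,\quad\text{for a constant symmetric matrix }C. \tag{C2}$$

Condition (C1) says that each chord meets $\mathcal M$ at the same angle at both ends. Condition (C2) says that the coordinates in some orthonormal frame are eigenfunctions of $\Delta$. Under uniform sampling, these coordinates can be taken to be principal components.

Let $S^1,\dots,S^{r-m}$ be the components of the second fundamental form at $x$ in an orthonormal normal frame. We call $x$ *nondegenerate* if these quadratic forms are linearly independent and no nonzero cubic form has all its first partial derivatives in their span. This is an open condition.

**Theorem 1.** *The following are equivalent.*

*(a) The density $\rho$ is constant, and (C1) and (C2) hold.*

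*(b) $\mathcal K_{f,h}$ is Laplace-compatible, with $X=0$, for every continuous $f$ and every $h>0$.*

*(c) For one Gaussian or rational quadratic $f$, it is Laplace-compatible at two distinct bandwidths.*

*(d) For one Matérn $f$, it is Laplace-compatible at one bandwidth.*

*If $m=1$, or if $\mathcal M$ has a nondegenerate point, they are also equivalent to:*

*(e) For one Gaussian or rational quadratic $f$, it is Laplace-compatible at one bandwidth.*

*In all cases (e) forces $\rho$ to be constant. Under (a), $\mathcal M$ lies on a sphere about the origin, and every eigenfunction of $\Delta$ is the restriction of a polynomial.*

**Remark 1.** A point is nondegenerate if, for some tangent vectors $a,b$, the $2(r-m)$ vectors $S^\alpha a,S^\alpha b$ are independent. Indeed, a symmetric trilinear form $\sum_\alpha\ell_\alpha\otimes S^\alpha$ satisfies $\sum\ell_\alpha(a)S^\alpha b=\sum\ell_\alpha(b)S^\alpha a$. Each $\ell_\alpha$ then vanishes on an open set, and so is zero. In particular, every closed hypersurface with $m\ge2$ has a nondegenerate point, namely a point farthest from the origin.

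### 3.2 Dependence on the Bandwidth

Exact insensitivity of even one coordinate of the embedding is restrictive.

**Theorem 2.** *Suppose $\phi\ne0$ is an eigenfunction of $\mathcal G_h$ for all $h$ in a set with an accumulation point in $(0,\infty)$. Then $\rho$ is constant, $\phi$ is the restriction of a polynomial, and $\mathcal M$ lies in a real algebraic set of dimension $m$.*

We call $\mathsf P$ *distance-exchangeable* if, for $Z\sim\mathsf P$ and all $x,y\in\mathcal M$,

$$\big(\|Z-x\|,\|Z-y\|\big)\overset{d}{=}\big(\|Z-y\|,\|Z-x\|\big). \tag{3}$$

This holds whenever a Euclidean isometry preserving $\mathsf P$ exchanges $x$ and $y$.

**Theorem 3.** *The following are equivalent, and they imply the conditions of Theorem 1.*

*(a) The operators $\mathcal G_h$ commute with one another for $h$ in some open interval.*

*(b) $\mathsf P$ is distance-exchangeable.*

*(c) One orthonormal basis of eigenfunctions of $\Delta$ diagonalizes $\mathcal K_{f,h}$ for every continuous $f$ and every $h$.*

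In this situation the kernel and the percentile affect only the weights and the order of the embedding coordinates.

**Theorem 4.**

1. *(Curves) If $m=1$, the conditions of Theorem 1 and those of Theorem 3 each hold exactly when $\rho$ is constant and $\mathcal M$ is congruent to a curve $t\mapsto(a_j\cos k_jt,\ a_j\sin k_jt)_{j\le r/2}$ with integers $k_j$.*
2. *(Hypersurfaces) If $m=r-1\ge2$, the following are equivalent:*
   - *some $\mathcal G_h$ is Laplace-compatible;*
   - *$\mathcal G_h$ and $\mathcal G_{h'}$ commute for some $h\ne h'$;*
   - *$\mathsf P$ is the uniform law on a round sphere.*

In particular, no Gaussian bandwidth is Laplace-compatible for the torus or the Cassini oval in the simulations of [8].

### 3.3 Manifolds of Higher Codimension

Theorem 4 might suggest that only very symmetric manifolds qualify. This is false.

**Theorem 5.**

1. *(Rigid bodies) For every $X_0\in\mathbb R^{l\times k}$, the uniform law on $\{gX_0:g\in SO(l)\}$ is distance-exchangeable.*
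2. *(Intersections of quadrics) Let $\mathcal J$ be a linear space of symmetric $r\times r$ matrices that contains $I$ and is closed under squaring. Suppose $Qx_0\ne0$ for all nonzero $Q\in\mathcal J$. Then the uniform law on*
$$\{x:\ x^\top Qx=x_0^\top Qx_0\ \text{ for all }Q\in\mathcal J\}$$
*is distance-exchangeable.*
3. *(No homogeneity) Let $\mathbb H$ denote the quaternions. The connected 11-dimensional manifold*
$$\big\{(a,b)\in\mathbb H^2\times\mathbb H^2:\ \|a\|^2+\|b\|^2=1,\ \ \bar a_1b_1+\bar a_2b_2=0\big\}$$
*has a distance-exchangeable uniform law, but its metric is not locally homogeneous.*
4. *(The two questions differ) Some isometric embedding of a round $S^3$, sampled uniformly, satisfies the conditions of Theorem 1 but not those of Theorem 3.*

Part 1 describes data that record $k$ landmarks of a randomly rotated object. The object need not have any symmetry. For $l=3$ and a generic object, $\Delta$ is a multiple of the Hamiltonian of an asymmetric top. Its eigenfunctions therefore diagonalize every distance kernel at every bandwidth.

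### 3.4 Consequences for High-Dimensional Noisy Data

**Assumption 2.** In (1), $\mathcal M$ and $\mathsf P$ are fixed and $p\asymp n^\eta$ for some $\eta>0$. The $\mathbf z_i$ are independent of each other and of the $\xi_i$, and $\mathbb Ee^{\langle\mathbf a,\mathbf z_i\rangle}\le e^{\sigma^2\|\mathbf a\|^2/2}$ for all $\mathbf a$. For some $c>0$,

$$\psi_n:=\sigma\theta^{-1/2}+p\sigma^2/\theta\le n^{-c}.$$

**Theorem 6.** *Suppose Assumption 2 holds and $f$ is Gaussian.*

1. *(Eigenvector convergence) Let $\mathsf P$ be distance-exchangeable and fix $i$. The eigenspace $\mathcal E$ of the $i$-th eigenvalue of $\mathcal G_{h_\omega}$ is spanned by eigenfunctions of $\Delta$, and*
$$\min_{\phi\in\mathcal E}\big\|\mathbf u_i-n^{-1/2}(\phi(\xi_j))_{j\le n}\big\|\prec\psi_n+n^{-1/2}.$$
2. *(Commutator convergence) For any $\mathsf P$, let $\mathbf K_n,\mathbf K_n'$ use the percentiles $\omega,\omega'$. Then, in probability,*
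$$n^{-2}\big\|[\mathbf K_n,\mathbf K_n']\big\|_F\to\big\|[\mathcal G_{h_\omega},\mathcal G_{h_{\omega'}}]\big\|_{\mathrm{HS}}.$$

On distance-exchangeable manifolds, the algorithm thus estimates Laplace–Beltrami eigenfunctions with no bandwidth bias and with a sampling error of order $n^{-1/2}$, whatever the value of $m$. Part 2 shows that a discrepancy between two percentiles persists as $n\to\infty$ and can be measured from the data.

### 3.5 Proof Strategy and Novelty

A common eigenbasis forces the kernel to satisfy $(\Delta_x-\Delta_y)K=0$. This is one linear relation between two functions of the chord, whose vanishing is (C1) and (C2) respectively. The task is to separate them. Two bandwidths do so directly. With one bandwidth, we first read the relation as an elliptic system, which shows that $\mathcal M$ is analytic. We then use either the singularity of the Matérn kernel or a rigidity lemma for quadrics. The same lemma, applied to a smoothed density, handles two commuting Gaussian operators.

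Several ingredients have precedents. Lemma 8 is a version of the Maschke–Pick–Berwald theorem [18]; see [13] for related results in higher codimension. The algebraicity argument in Theorem 2 adapts that of [11], which concerns constant $\phi$. On a rigid body, (C1) is a conservation law of the discrete top of Moser and Veselov [17]. The manifolds in Theorem 5(2) are generalized Stiefel manifolds, and the invariance of their Laplace transform that we use goes back to Faraut and Travaglini [9]. The manifold in part 3 is an isoparametric focal manifold [10], and the Ricci tensors of such manifolds are studied in [24]. Our contribution for these examples is the exchangeability and its spectral consequences.

---

# Supplement

## A. Preliminary Results

**Lemma 7** ([7, Lemma 8]; see also [15]). *There is a smooth function $W$, depending only on $\mathcal M$, such that for every smooth $g$, uniformly in $x$ as $h\to0$,*

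$$(\pi h)^{-m/2}\int e^{-\|x-y\|^2/h}g(y)\,dV(y)=g(x)+\tfrac h4(\Delta g+Wg)(x)+o(h).$$

**Lemma 8.** *Let $U\subset\mathcal M$ be a connected open set of nondegenerate points. Let $\nu:U\to\mathbb R^r$ be smooth, and let $J$ be a smooth field of symmetric $r\times r$ matrices on $U$. Suppose that, for all tangent vectors $v$,*

$$\partial_v\nu=Jv,\qquad\langle(\partial_vJ)v,v\rangle=0.$$

*Then $\nu=\nabla q$ on $U$ for a polynomial $q$ on $\mathbb R^r$ of degree at most two.*

*Proof.* Take local coordinates, put $e_i=\partial_ix$, and let $n_\alpha$ be an orthonormal normal frame. Then $S^\alpha_{ij}=\langle\partial_ie_j,n_\alpha\rangle$.

Equality of the mixed partials of $\nu$ gives $(\partial_jJ)e_i=(\partial_iJ)e_j$. Hence $\langle(\partial_jJ)e_k,e_l\rangle$ is totally symmetric, and it vanishes by hypothesis. Also, $E^\alpha_{ij}:=\langle(\partial_jJ)e_i,n_\alpha\rangle$ is symmetric in $i,j$. Differentiating $\langle(\partial_jJ)e_k,e_l\rangle=0$ gives

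$$\langle(\partial_i\partial_jJ)e_k,e_l\rangle+\sum_\alpha\big(S^\alpha_{ik}E^\alpha_{jl}+S^\alpha_{il}E^\alpha_{jk}\big)=0.$$

The first term is symmetric in $i,j$. Therefore the tensor $D=\sum_\alpha(S^\alpha\otimes E^\alpha-E^\alpha\otimes S^\alpha)$ satisfies $D(a,v;b,v)=0$ for all $a,b,v$. Polarizing in $v$ gives

$$D(a,a;b,b)=-D(a,b;b,a)=0,$$

so $D=0$. Since the $S^\alpha$ are independent, Cartan's lemma gives $E^\alpha=\sum_\beta\tau_{\alpha\beta}S^\beta$ for a unique smooth symmetric matrix $\tau$.

Replace $J$ by $J+\sum\tau_{\alpha\beta}n_\alpha n_\beta^\top$. The correction does not depend on the coordinates or the frame. It leaves $Je_i$ and $\langle(\partial_jJ)e_k,e_l\rangle$ unchanged. It replaces $E^\alpha$ by zero, because $\langle\partial_jn_\beta,e_i\rangle=-S^\beta_{ij}$. So now $(\partial_jJ)e_k=0$.

Differentiating this identity and pairing with $n_\alpha$ shows that

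$$\sum_\beta\langle(\partial_jJ)n_\beta,n_\alpha\rangle\,S^\beta_{ik}$$

is symmetric in $i,j$, and hence in $i,j,k$. It defines a cubic form whose partial derivatives lie in the span of the $S^\beta$, so it vanishes. By independence, $\langle(\partial_jJ)n_\beta,n_\alpha\rangle=0$. Thus $J$ is constant on $U$, and so is $\nu-Jx$. ∎

## B. Proof of Main Theoretical Results

### B.1 Agreement with the Laplace–Beltrami Operator: Proof of Theorem 1

On $\mathcal M\times\mathcal M$ define

$$u=\tfrac12\|x-y\|^2,\qquad A=\|\Pi_x(x-y)\|^2-\|\Pi_y(x-y)\|^2,\qquad B=\langle H_x+H_y,\,x-y\rangle.$$

We have $\nabla_xu=\Pi_x(x-y)$ and $\Delta_xu=m+\langle H_x,x-y\rangle$. Hence, wherever $F$ is twice differentiable,

$$(\Delta_x-\Delta_y)F(u)=F''(u)A+F'(u)B. \tag{4}$$

Condition (C1) is the statement $A\equiv0$.

**Step 1: (C2) is equivalent to $B\equiv0$.** Under (C2), the vector $Cx$ is normal, so $x^\top Cx$ is constant. Hence $B=y^\top Cy-x^\top Cx=0$.

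Conversely, suppose $B\equiv0$. With respect to volume, $y$ and $H_y$ have mean zero, and $\langle H_y,y\rangle$ has mean $-m$. Averaging $B$ over $y$ therefore gives $\langle H_x,x\rangle=-m$. It follows that $\Delta\|x\|^2=0$, so $\mathcal M$ lies on a sphere about the origin. The equation $B=0$ now reads $\langle H_x,y\rangle=\langle H_y,x\rangle$. Since $\mathcal M$ spans $\mathbb R^r$, this gives $H_x=-Cx$ with $C$ symmetric.

**Step 2: consequences of (a).** By (4), the operator with kernel $F(u)$ commutes with $\Delta$ for every polynomial $F$. It therefore preserves each eigenspace of $\Delta$. By uniform approximation, the same holds for continuous $F$. Diagonalizing within these finite-dimensional spaces proves (b), which implies (c), (d) and (e).

On the sphere, $(1+\langle x,y\rangle)^k$ is a polynomial in $u$. The corresponding operator has as its range all restrictions of polynomials of degree at most $k$, so $\Delta$ preserves this space. Polynomials are dense in $L^2$, so $\Delta$ has an orthonormal eigenbasis of polynomials. Every eigenfunction is a finite combination of them.

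**Step 3: consequences of compatibility at one bandwidth.** Write the kernel as $F(u)$. For all three families, $F$ is analytic with $F'<0$ on $(0,\infty)$. Put $R=F''/F'$. For the Gaussian kernel, $R=-2/h$. For the rational quadratic kernel, $R=-(\alpha+1)/(u+h/(2c))$.

For the Matérn kernel, $F'$ is a multiple of $z^\mu\mathsf K_\mu(z)$, where $\mu=\zeta-1>-1$ and $z\propto\sqrt u$. The series for $\mathsf K_\mu$ gives

$$F'(u)=\begin{cases}F_1(u)+u^\mu F_2(u),&\mu\notin\mathbb Z,\\ F_1(u)+u^\mu(\log u)F_2(u),&\mu\in\mathbb Z.\end{cases} \tag{5}$$

Here $F_1,F_2$ are entire, $F_2(0)\ne0$, and $F_1(0)\ne0$ when $\mu\ne0$. In all cases $R(u)=O(1/u)$ as $u\to0$.

Let $\{\phi_i\}$ be a common eigenbasis of $\mathcal K_{f,h}$ and $L=\Delta+X$. Then $F(u)=\sum_i\gamma_i\phi_i(x)\phi_i(y)$ in $L^2$, and $L_x-L_y$ annihilates every term. So it annihilates $F(u)$ as a distribution, and pointwise off the diagonal. That is,

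$$R(u)A+B+\langle X_x+X_y,\,x-y\rangle=0,\qquad x\ne y.$$

Take $x=c(t)$ and $y=c(-t)$ on a unit-speed geodesic $c$. The normal components of $x-y$ at both ends are $O(t^2)$, so $A=O(t^4)$ and $B=O(t^2)$. Both are odd in $t$, so

$$A=O(t^5),\qquad B=O(t^3). \tag{6}$$

The last term is $4t\langle X_{c(0)},c'(0)\rangle+O(t^3)$. Hence $X=0$.

Every nonconstant $\phi_i$ now satisfies $\int\phi_i\,dV=0$, so it is orthogonal to $1/\rho$ in $L^2(\mathsf P)$. Thus $\rho$ is constant, and

$$R(u)A+B=0,\qquad x\ne y. \tag{7}$$

Under (c), equation (7) holds for two functions $R$ that differ at every point. Hence $A=B=0$, which is (a).

**Step 4: (7) makes $\mathcal M$ analytic.** Fix $x_0\in\mathcal M$, and choose $y_1,\dots,y_r\in\mathcal M$ with the vectors $x_0-y_j$ independent. For $x$ near $x_0$, the $r$ equations (7) with $y=y_j$ can be solved for $H_x$. This gives $H_x=\Psi(x,\Pi_x)$ with $\Psi$ real analytic.

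Write $\mathcal M$ locally as the graph of a map $w(t)$. Pairing with the normal vectors $(-\nabla w^\alpha,e_\alpha)$ gives

$$\sum_{i,j}g^{ij}(\nabla w)\,\partial_i\partial_jw^\alpha=\Psi^\alpha(t,w,\nabla w),$$

where $(g^{ij})$ is the inverse metric and the $\Psi^\alpha$ are analytic. Smooth solutions of analytic elliptic systems are analytic [16]. So $\mathcal M$ is analytic, and $A,B$ are analytic on the connected manifold $\mathcal M\times\mathcal M$.

**Step 5: (d) implies (a).** Suppose $A\not\equiv0$. Then $A$ does not vanish on a neighbourhood of the diagonal, so $A(c(t),c(-t))\not\equiv0$ for some geodesic $c$. Along it, $\tau=t\sqrt{u/t^2}$ is an analytic coordinate at $t=0$.

By (7), $R(\tau^2)=-B/A$ is an even meromorphic function of $\tau$. Hence $R$ is meromorphic at $u=0$, with at most a simple pole. It follows that $F'$ is a power of $u$ times an analytic function. Continuation around $u=0$ would then multiply $F'$ by a constant, which is false in both cases of (5). Therefore $A\equiv0$, and (7) gives $B\equiv0$.

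**Step 6: (e) implies (a) under the additional hypothesis.** Suppose first that $m=1$, and let $s,t$ be the arclength parameters of $x,y$. The smooth function $F(u)$ solves the wave equation, so $F(u)=G_1(s-t)+G_2(s+t)$. It is constant on the diagonal, so $G_2$ is constant. Since $F$ is injective, $u$ depends only on $s-t$. Hence $A=B=0$.

Now suppose that $\mathcal M$ has a nondegenerate point. Since $R$ is bounded, (6) and (7) give $B=O(t^5)$. Because $H$ is normal, the form $\langle\partial_vH,w\rangle$ is symmetric on tangent vectors. So there is a smooth field $J$ of symmetric matrices with $\partial_vH=Jv$. Along $c$, with all derivatives taken at $t=0$,

$$B=t^3\Big(\tfrac23\langle H,c'''\rangle+2\langle H'',c'\rangle\Big)+O(t^5).$$

Differentiating $\langle H,c'\rangle=0$ twice, and using $H'=Jc'$, shows that the coefficient of $t^3$ equals

$$\tfrac43\big(\langle H'',c'\rangle-\langle H',c''\rangle\big)=\tfrac43\langle J'c',c'\rangle.$$

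This coefficient vanishes. Lemma 8 then gives $H=\nabla q$ on a connected open set $U$, with $q$ quadratic. Since $H$ is normal, $q$ is constant on $U$. Hence $B=2(q(x)-q(y))=0$ on $U\times U$. By Step 4, $B\equiv0$. As $R$ never vanishes, also $A\equiv0$. ∎

### B.2 Dependence on the Bandwidth: Proof of Theorems 2 and 3

**Proof of Theorem 2.** Normalize $\phi$ in $L^2(\mathsf P)$, and put $s=1/h$ and $\gamma(s)=\langle\mathcal G_{1/s}\phi,\phi\rangle$. Both sides of

$$\int e^{-s\|x-y\|^2}\phi(y)\,\mathsf P(dy)=\gamma(s)\phi(x),\qquad x\in\mathcal M, \tag{8}$$

extend to entire functions of $s$. So (8) holds for all $s$.

Apply Lemma 7 to $g=\rho\phi$. The left side lies in the line $\mathbb R\phi$ for every $h$, so $g$ and $(\Delta+W)g$ lie in that line too. Thus $\rho\phi=c_0\phi$ with $c_0>0$, and

$$(\Delta+W)\phi\in\mathbb R\phi,\qquad\gamma(s)\sim c_0(\pi/s)^{m/2}\quad(s\to\infty). \tag{9}$$

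A nonzero solution of such an elliptic equation on a connected manifold cannot vanish on an open set [1]. Hence $\rho\equiv c_0$.

Expanding (8) in powers of $s$ shows that each polynomial

$$P_j(x)=\int\|x-y\|^{2j}\phi(y)\,\mathsf P(dy)$$

equals $b_j\phi$ on $\mathcal M$, where $\gamma(s)=\sum_jb_j(-s)^j/j!$. Some $b_k$ is nonzero, so $\phi$ is the restriction of $\tilde\phi=P_k/b_k$.

Let $\mathcal Z\supset\mathcal M$ be the real algebraic set defined by $P_j=b_j\tilde\phi$ for all $j$. On $\mathcal Z$, equation (8) holds with $\tilde\phi(x)$ on the right. If $x\in\mathcal Z\setminus\mathcal M$, the left side decays exponentially as $s\to\infty$, so (9) forces $\tilde\phi(x)=0$. Therefore $\mathcal M$ is the closure of $\mathcal Z\cap\{\tilde\phi\ne0\}$, and is semialgebraic. The Zariski closure of a semialgebraic set has the same dimension as the set [5, Section 2.8]. ∎

**Proof of Theorem 3.** The kernel of $\mathcal G_{1/s}\mathcal G_{1/t}$ is

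$$\mathbb E\exp\big(-s\|Z-x\|^2-t\|Z-y\|^2\big). \tag{10}$$

Under (a), it is symmetric in $(s,t)$ on an open square. Uniqueness of Laplace transforms gives (b).

Under (b), the same computation shows that all operators $\mathcal K_{f,h}$ commute. They preserve the finite-dimensional eigenspaces of $\mathcal G_1$, so they have a common orthonormal eigenbasis. The choice $f\equiv1$ gives the projection onto constants, so the function $1$ is a common eigenfunction. Applying (9) to $1$ shows that $W$ is constant. Applying (9) to the basis then shows that it consists of eigenfunctions of $\Delta$. This is (c).

Finally, (c) implies (a), and it implies Theorem 1(b). ∎

### B.3 Curves and Hypersurfaces: Proof of Theorem 4

**Curves.** Assume the conditions of Theorem 1, and parametrize $\mathcal M$ by $\mathbb R/2\pi\mathbb Z$ at constant speed. By Steps 1 and 6, $\langle x(s),x(t)\rangle$ depends only on $s-t$. It is positive semidefinite, of finite rank and of mean zero. So it equals a finite sum $\sum_ja_j^2\cos k_j(s-t)$, which determines the curve up to congruence.

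Conversely, on such a curve each map $t\mapsto t_0-t$ is induced by a Euclidean isometry. So (3) holds.

**Hypersurfaces.** The uniform sphere satisfies (3) by reflection, so it has both stated properties. If some $\mathcal G_h$ is Laplace-compatible, then Remark 1 and Theorem 1 show that $\rho$ is constant and that $\mathcal M$ lies on a sphere. Being a closed hypersurface, $\mathcal M$ equals that sphere.

Now suppose that $\mathcal G_{1/s}$ and $\mathcal G_{1/t}$ commute, with $s>t$. Put

$$\delta=\frac{s-t}{s+t}\in(0,1),\qquad G(w)=\mathbb Ee^{-(s+t)\|Z-w\|^2},\qquad w_\pm=\frac{x+y}2\pm\delta\,\frac{x-y}2.$$

Completing the square shows that (10) equals $e^{-st\|x-y\|^2/(s+t)}G(w_+)$. Hence

$$G(w_+)=G(w_-)\qquad\text{for all }x,y\in\mathcal M. \tag{11}$$

*First, $\mathcal M$ is an ellipsoid.* Take $x=c(\tau)$ and $y=c(-\tau)$ on a geodesic. By (11), $G(w_+)$ is even in $\tau$. Its first derivative at $0$ gives $DG(c')=0$, so $G$ is constant on $\mathcal M$. Its third derivative gives

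$$\delta^2D^3G(c',c',c')+3D^2G(c',c'')+DG(c''')=0.$$

The identity $(G\circ c)'''=0$ is the same equation with $\delta=1$. Subtracting, $D^3G(v,v,v)=0$ for every tangent vector $v$.

Let $x_0\in\mathcal M$ be farthest from the origin. There the second fundamental form $S$ is definite, and $\langle\nabla G(x_0),x_0\rangle<0$. Let $U$ be the component of $\{\det S\ne0\}$ that contains $x_0$. Lemma 8, with $J=D^2G$, gives $\nabla G=\nabla q$ on $U$ for a quadratic $q$. We may normalize $q$ to vanish on $U$.

For any quadratic $q$, the determinant

$$\det\begin{pmatrix}D^2q&\nabla q\\ \nabla q^\top&2q\end{pmatrix}$$

is constant on $\mathbb R^r$. On $U$ it equals $\pm\|\nabla q\|^{m+2}\det S$, and it is nonzero at $x_0$. So $|\det S|$ is bounded below on $U$. Hence $U$ is closed, and $U=\mathcal M$. Thus $\mathcal M$ is a compact component of a nonsingular quadric, that is, an ellipsoid $T(S^m)$ with $T$ linear.

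*Second, the ellipsoid is round.* The function $\tilde G=G\circ T$ satisfies (11) for all unit vectors $x,y$. For each radius in $(\delta,1)$, this says that $\tilde G$ takes equal values at any two points of that radius separated by a certain angle in $(0,\pi)$. Since $m\ge2$, chains of such steps connect any two points of that radius. So $\tilde G$ is radial on a shell, and by analyticity it is radial on $\mathbb R^r$.

As $\|w\|\to\infty$, we have $\log\tilde G(w)=-(s+t)\|Tw\|^2+O(\|w\|)$. Therefore $\|Tw\|$ is radial, and $\mathcal M$ is a round sphere. Then $G$ is radial. Since Gaussian convolution is injective, $\mathsf P$ is rotation invariant. ∎

### B.4 Higher Codimension: Proof of Theorem 5

The sets in parts 1–3 lie on spheres about the origin. With $\Lambda(w)=\mathbb Ee^{\langle w,Z\rangle}$, condition (3) is then equivalent to

$$\Lambda(sx+ty)=\Lambda(tx+sy)\qquad\text{for all }s,t\in\mathbb R. \tag{12}$$

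**Part 1.** The function $\Lambda$ is invariant under $SO(l)$. So we may take $x=X_0$ and $y=gX_0$. For $|s|\ne|t|$, the matrix $N=sI+tg$ is invertible and commutes with $N^\top$. Hence $gN^\top N^{-1}\in SO(l)$. This rotation maps $sx+ty=NX_0$ to

$$gN^\top X_0=(sg+tI)X_0=tx+sy.$$

This proves (12) for $|s|\ne|t|$, and continuity gives the remaining cases.

**Part 2.** The space $\mathcal J$ is closed under $(Q,Q')\mapsto QQ'+Q'Q$. So it contains all powers of its elements, and the inverses of its invertible elements.

Define $q:\mathbb R^r\to\mathcal J^*$ by $q(x)(Q)=x^\top Qx$. This map is proper because $I\in\mathcal J$. On the level set $\mathcal M=q^{-1}(q(x_0))$, the quantities

$$\langle Qx,Q'x\rangle=\tfrac12x^\top(QQ'+Q'Q)x$$

are constant. By the hypothesis on $x_0$, the value $q(x_0)$ is therefore regular, and the Jacobian of $q$ is constant on $\mathcal M$.

For positive definite $Q\in\mathcal J$,

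$$\int_{\mathbb R^r}e^{\langle w,z\rangle-z^\top Qz/2}\,dz=(2\pi)^{r/2}(\det Q)^{-1/2}\,e^{w^\top Q^{-1}w/2}.$$

Since $Q^{-1}\in\mathcal J$, the right side depends on $w$ only through $q(w)$. By uniqueness of Laplace transforms, so does the image of the measure $e^{\langle w,z\rangle}dz$ under $q$. By the coarea formula, this image has a continuous density near $q(x_0)$, whose value at $q(x_0)$ is a fixed multiple of $\Lambda(w)$.

Thus $\Lambda(w)$ depends only on $q(w)$. For $x,y\in\mathcal M$ we have $q(sx+ty)=q(tx+sy)$, which gives (12).

**Part 3.** Let $\varepsilon_1,\dots,\varepsilon_4$ be the quaternions $1,\mathrm i,\mathrm j,\mathrm k$, and define $Q_i(a,b)=(b\bar\varepsilon_i,\ a\varepsilon_i)$ on $\mathbb R^{16}$. These maps are symmetric and traceless, and

$$Q_iQ_j+Q_jQ_i=2\delta_{ij}I,\qquad Q_1Q_2Q_3Q_4(a,b)=(-a,b).$$

The manifold is $\{\|x\|=1,\ x^\top Q_ix=0\text{ for }i\le4\}$. On it, $x,Q_1x,\dots,Q_4x$ form an orthonormal normal frame. So part 2 applies with $\mathcal J=\operatorname{span}(I,Q_1,\dots,Q_4)$.

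The manifold is connected. Rescaling $a$ and $b$ joins any point with $a\ne0$ to the sphere $\{b=0\}$. A point $(0,b)$ is joined to that sphere through any unit $a$ quaternion-orthogonal to $b$.

The shape operator in the direction $Q_ix$ is $-\Pi_xQ_i\Pi_x$, and it is traceless. For tangent $v$,

$$\|\Pi_xQ_iv\|^2=\|v\|^2-\sum_{j\ne i}\langle v,Q_iQ_jx\rangle^2.$$

The Gauss equation therefore gives

$$\operatorname{Ric}(v,v)=10\|v\|^2-\sum_i\|\Pi_xQ_iv\|^2=6\|v\|^2+2\sum_{i<j}\langle v,Q_iQ_jx\rangle^2.$$

The six vectors $Q_iQ_jx$ are tangent unit vectors. Two that share one index are orthogonal. Two with disjoint indices have inner product $\pm(\|a\|^2-\|b\|^2)$. So the largest Ricci eigenvalue is

$$8+2\,\big|\|a\|^2-\|b\|^2\big|.$$

It takes every value in $[8,10]$, so the metric is not locally homogeneous.

**Part 4.** View $S^3$ as the unit quaternions. Let $\kappa(g)$ be $(1-\operatorname{Re}g)^2$ times a polynomial invariant under $g\mapsto g^{-1}$. Take $N\ge\max(1,\deg\kappa)$, and put

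$$\chi(g)=(2+\operatorname{Re}g)^N,\qquad\varphi=\chi+\epsilon\kappa.$$

The kernel $\chi(g^{-1}g')$ is positive semidefinite, and its range consists of all polynomials of degree at most $N$. For small $\epsilon$, the same holds for $\varphi(g^{-1}g')$. So $\varphi(g^{-1}g')=\langle\iota(g),\iota(g')\rangle$ for an embedding $\iota$ of $S^3$ into a Euclidean space.

The induced metric depends only on the 2-jet of $\varphi$ at $1$, so it is round. Every operator (2) is a convolution, and so commutes with the bi-invariant Laplacian. Thus Theorem 1(b) holds.

Suppose that all these embeddings were distance-exchangeable. Then $\varphi$ would commute under convolution with its pointwise powers $\varphi^k$. Functions of $\operatorname{Re}g$ are central, so the coefficient of $\epsilon^2$ gives $[\kappa,\chi^{k-1}\kappa]=0$ for all $k$. By polynomial approximation, $[\kappa,(\operatorname{Re}g)\kappa]=0$ for every $\kappa$ as above.

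Take $a=e^{\mathrm i\alpha}$ and $b=e^{\mathrm j\beta}$ with $0<\alpha<\beta<\pi/2$, and write $\mu_g=\delta_g+\delta_{g^{-1}}$. Letting $\kappa$ tend weakly to $\mu_a+\mu_b$, with bounded $L^1$ norm, gives

$$(\cos\beta-\cos\alpha)\,[\mu_a,\mu_b]=0.$$

This is false. The product of the four real coordinates is positive at the points $a^{\pm1}b^{\pm1}$ and negative at the points $b^{\pm1}a^{\pm1}$. ∎

### B.5 Noisy Data: Proof of Theorem 6

Sub-Gaussian tail bounds give $\max_j\|\mathbf z_j\|^2\prec p\sigma^2$ and $\max_j\|\mathbf O^\top\mathbf z_j\|\prec\sigma$. Hence, as in [8],

$$\max_{j,k}\Big|\theta^{-1}\|\mathbf y_j-\mathbf y_k\|^2-\|\xi_j-\xi_k\|^2\Big|\prec\psi_n.$$

The support of $\|\xi_1-\xi_2\|^2$ is an interval, and there is no atom at $0$. So $h_\omega$ is positive and is the unique $\omega$-quantile. Put $\hat h=h_n/\theta$. By Hoeffding's inequality for U-statistics, for any fixed $\epsilon,D>0$ we have $|\hat h-h_\omega|\le\epsilon$ with probability at least $1-n^{-D}$ for large $n$. With $\mathbf K^*(h)=(e^{-\|\xi_j-\xi_k\|^2/h})_{j,k}$, it follows that

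$$\max_{j,k}\big|\mathbf K_n(j,k)-\mathbf K^*(\hat h)(j,k)\big|\prec\psi_n. \tag{13}$$

**Eigenvector convergence.** Let $\gamma_i$ be the $i$-th eigenvalue of $\mathcal G_{h_\omega}$, and let $d=\dim\mathcal E$. The ordered eigenvalues of $n^{-1}\mathbf K^*(h_\omega)$ and of $\mathcal G_{h_\omega}$ differ by $\prec n^{-1/2}$ [19]. Combine this with (13) and a small choice of $\epsilon$. Then exactly $d$ eigenvalues of $n^{-1}\mathbf K_n$ lie near $\gamma_i$, the $i$-th among them, and the others stay a fixed distance away.

Choose an orthonormal basis $\phi_1,\dots,\phi_d$ of $\mathcal E$ from the basis in Theorem 3(c). Let $\Gamma(h)$ be the diagonal matrix of its eigenvalues under $\mathcal G_h$, and let $\Phi=(n^{-1/2}\phi_a(\xi_j))_{j,a}$. Apply Hoeffding's inequality to each row, with a union bound over a grid of bandwidths of mesh $1/n$. This gives

$$\|\Phi^\top\Phi-I\|+\big\|n^{-1}\mathbf K^*(\hat h)\Phi-\Phi\,\Gamma(\hat h)\big\|\prec n^{-1/2}.$$

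No rate for $\hat h-h_\omega$ is needed, because the $\phi_a$ are eigenfunctions at every bandwidth. The claim now follows from (13) and the Davis–Kahan $\sin\Theta$ theorem.

**Commutator convergence.** Let $k_0$ be the continuous kernel of $[\mathcal G_{h_\omega},\mathcal G_{h_{\omega'}}]$. By (13), the convergence of both bandwidths and Hoeffding's inequality, the $(j,k)$ entry of $n^{-1}[\mathbf K_n,\mathbf K'_n]$ equals $k_0(\xi_j,\xi_k)+o_{\mathbb P}(1)$, uniformly in $j,k$. The law of large numbers for $n^{-2}\sum_{j,k}k_0(\xi_j,\xi_k)^2$ completes the proof. ∎

## C. Further Discussions

We have not shown that (e) implies (a) in Theorem 1 when $m\ge2$ and $\mathcal M$ has no nondegenerate point. For the Gaussian kernel, a counterexample would be a uniformly sampled analytic manifold with $B=(2/h)A\not\equiv0$. We also do not know whether two commuting Gaussian bandwidths imply (3) outside the hypersurface case of Theorem 4.

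Finally, the manifold in Theorem 5(3) is inhomogeneous but still has continuous symmetries. We do not know whether a distance-exchangeable manifold can have a finite isometry group.
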